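# Quantum Spectral Independence: Entropy Factorization and Optimal Mixing for Commuting Hamiltonians on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define spectral independence for quantum states. For every commuting Hamiltonian on $n$ qudits with bounded local dimension, degree and interaction strength, we prove that spectral independence of the Gibbs state implies approximate tensorization of quantum relative entropy with a constant independent of $n$. The quantum Glauber dynamics then mixes in $O(n\log n)$ steps, and the Davies generator has a size-independent modified log-Sobolev constant. The same conclusions hold if the Davies generator has a uniform spectral gap on all subsets of sites. Nothing is assumed about the growth of the graph.

The results apply to all two-local commuting Hamiltonians with bounded fields and edge terms of norm at most $\beta$ when $(\Delta-1)\tanh\beta<1$, where $\Delta$ is the maximum degree. This threshold is sharp. They also apply to surface codes on closed surfaces with bounded vertex degrees and face lengths, at every positive temperature. For sufficiently weak local noncommuting perturbations of spectrally independent classical qubit Hamiltonians, we prove approximate tensorization with constant $O(\log n)$.

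The proof has three steps. A monotonicity formula shows that every slowly varying operator correlates with a low-degree operator. An induction on degree turns this into a Nash inequality. Kosaki's variational formula then converts the Nash inequality into entropy factorization.

**Key words.** spectral independence, quantum Gibbs sampling, Glauber dynamics, Davies generator, entropy factorization

## 1 Introduction

This paper carries the connection between spectral independence and optimal mixing over to quantum systems. Chen, Liu and Vigoda [CLV21] proved that a marginally bounded, spectrally independent spin system on a bounded-degree graph satisfies approximate tensorization of entropy. A spectral gap implies spectral independence [AJKPV23]. Their theorem therefore extends to all bounded-degree graphs a principle known on lattices [SZ92]: a gap under all boundary conditions gives a log-Sobolev inequality. Finding a quantum version of this principle is a long-standing problem; see [S+25]. We prove one for all commuting Hamiltonians of bounded degree and strength.

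Place a qudit $\mathbb C^q$ at each vertex of a graph $G=(V,E)$ with $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. A *Hamiltonian on $G$* is a sum $H=\sum_e h_e$ of Hermitian terms, each acting on a nonempty clique $e$. Its *strength* is $\max_u\sum_{e\ni u}\|h_e\|_\infty$. It is *commuting* if its terms commute pairwise. We absorb the inverse temperature into $H$, so the Gibbs state is $\sigma=e^{-H}/\operatorname{tr}e^{-H}$. We write $\rho_T$ for the marginal of a state $\rho$ on $T\subseteq V$, and $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$.

We consider the two standard samplers [KB16]. The *quantum Glauber dynamics* discards a random qudit and restores it with the Petz map:
$$\Phi=\frac1n\sum_u\Phi_u,\qquad \Phi_u(\rho)=\sigma^{1/2}\sigma_{V-u}^{-1/2}\,\rho_{V-u}\,\sigma_{V-u}^{-1/2}\sigma^{1/2}.$$
For diagonal $H$ and $\rho$ this is the classical chain. Its mixing time $T_{\rm mix}(\varepsilon)$ is the least $t$ such that $\|\Phi^t(\rho)-\sigma\|_1\le\varepsilon$ for all $\rho$. The *Davies generator* $\mathcal L=\sum_u\mathcal L_u$ describes weak coupling to a heat bath. It is defined in Section 3, with rates in a fixed interval $[1/g,g]$; our constants may depend on $g$.

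We say that a commuting Hamiltonian *thermalizes optimally with constant $C$* if, for all states $\rho$ and all $t\ge0$,
$$D(\rho\|\sigma)\le C\sum_{u\in V}\big[D(\rho\|\sigma)-D(\rho_{V-u}\|\sigma_{V-u})\big],\tag{1.1}$$
$$D(e^{t\mathcal L_*}\rho\,\|\,\sigma)\le e^{-t/C}D(\rho\|\sigma).\tag{1.2}$$
Inequality (1.1) is *approximate tensorization*. It gives $T_{\rm mix}(\varepsilon)=O(Cn\log(n/\varepsilon))$, and order $n\log n$ steps are needed even when $H=0$. Inequality (1.2) is the integrated form of the modified log-Sobolev inequality.

Earlier work on these inequalities has mostly concerned lattices or high temperatures. Inequality (1.1) was proved for product states in [CLP18]. Kastoryano and Brandão [KB16] related the gap of commuting samplers to clustering of correlations, and Yin and Khemani [YK26] recently gave another criterion for the gap. Entropy decay is known for commuting chains [BCG+23], for two-local commuting systems in one dimension or at high temperature [KACR25], for lattice CSS codes under a Dobrushin–Shlosman condition [S+25], and for abelian quantum doubles [S+26]. Without commutativity, there are results for chains [CPS26, GGW26], for high temperature [RFA24], and for lattices under local mixing and energy conditions [CDL26]. We know of no earlier spectral criterion for (1.1) or (1.2) that covers all commuting Hamiltonians on graphs of exponential growth.

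Our first application identifies the threshold for two-local commuting systems.

**Theorem 1.1.** *Suppose $(\Delta-1)\tanh\beta<1$. Every commuting Hamiltonian $\sum_{e\in E}h_e+\sum_{u\in V}h_u$ on $G$ with $\|h_e\|_\infty\le\beta$ and $\|h_u\|_\infty\le\beta'$ thermalizes optimally with a constant $C(q,\Delta,\beta,\beta')$.*

If $(\Delta-1)\tanh\beta>1$, the ferromagnetic Ising model on random regular graphs already mixes exponentially slowly [DM10].

Next consider a cellulation of a closed surface in which each edge has two distinct endpoints and borders two distinct faces. Its surface code has a qubit on each edge and Hamiltonian
$$-\beta\sum_v\prod_{e\ni v}X_e-\beta\sum_f\prod_{e\in f}Z_e.$$

**Theorem 1.2.** *For every $\beta>0$ and $d$, each such code with vertex degrees and face lengths at most $d$ thermalizes optimally with a constant $C(\beta,d)$.*

The constant does not depend on the genus, so hyperbolic codes are included. For the toric code the gap is due to [AFH09] and (1.2) to [S+25].

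The method also reaches noncommuting Hamiltonians, at the cost of a factor $\log n$.

**Theorem 1.3.** *Suppose $(\Delta-1)\tanh\beta<1$. Let $H_0=\sum_{uv\in E}J_{uv}Z_uZ_v+\sum_uJ_uZ_u$ with $|J_{uv}|\le\beta$ and $|J_u|\le\beta'$. There are $\lambda_0,C>0$, depending only on $\Delta,\beta,\beta'$, such that for every qubit Hamiltonian $H_1$ on $G$ of strength at most $\lambda_0$, the Gibbs state of $H_0+H_1$ satisfies (1.1) with constant $C\log n$. In particular $T_{\rm mix}(1/4)=O(n\log^2n)$.*

This covers the Ising model with a weak transverse field at every temperature above the tree uniqueness threshold. The permitted field depends on the temperature.

### 1.1 Result for General Commuting Hamiltonians

Let $\mathcal A_T$ be the algebra of operators acting only on $T$. Give $\mathcal A=\mathcal A_V$ the inner product $\langle x,y\rangle=\operatorname{tr}(\sigma x^*y)$, with norm $\|\cdot\|$. Subscripted norms are Schatten norms. In place of pinning $T$ to a configuration, we allow arbitrary operators on $T$ as coefficients.

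**Definition 1.4** (Quantum Spectral Independence). Let $\eta\ge1$. The state $\sigma$ is *$\eta$-spectrally independent* if, for every $T\subseteq V$ and all $d_u\in\mathcal A_{T+u}$ orthogonal to $\mathcal A_T$,
$$\Big\|\sum_{u\notin T}d_u\Big\|^2\le\eta\sum_{u\notin T}\|d_u\|^2.$$

We call a classical distribution $\eta$-spectrally independent if $\operatorname{Var}(\sum_uf_u)\le\eta\sum_u\operatorname{Var}(f_u)$ under every pinning, for all single-site functions $f_u$. This is the notion of [ALO20]. It holds with $\eta$ equal to one plus the eigenvalue bound used in [CLV21].

**Theorem 1.5.** *Let $H$ be a commuting Hamiltonian on $G$ of strength at most $J$. Assume one of the following:*

*(a) $\sigma$ is $\eta$-spectrally independent;*

*(b) for every $S\subseteq V$, all nonzero eigenvalues of $-\sum_{u\in S}\mathcal L_u$ are at least $1/\eta$.*

*Then $H$ thermalizes optimally with a constant $C(q,\Delta,J,\eta)$.*

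For stabilizer Hamiltonians, hypothesis (a) can be checked classically. Let $W(p)$, $p\in(\mathbb Z_q^2)^V$, be the Weyl operators; for $q=2$ these are the Pauli operators. Suppose $H$ lies in the span of a commutative group of Weyl operators, and let $\Pi$ be a joint eigenprojection of this group. The *error model* is the distribution $\nu(p)\propto e^{-E(p)}$, where $E(p)$ is the eigenvalue of $H$ on the range of $W(p)\Pi$.

**Theorem 1.6.** *If the error model is $\eta$-spectrally independent, then so is $\sigma$.*

For diagonal $H$, the error model is the Gibbs distribution with an independent uniform variable added at each site, which does not change $\eta$. So Theorem 1.5 contains, up to the value of the constant, the theorem of [CLV21] for strictly positive interactions.

**Theorem 1.7.** *Let $H_0$ be a qubit Hamiltonian on $G$ with diagonal terms and strength at most $J$, whose Gibbs distribution is $\eta$-spectrally independent. Then the conclusion of Theorem 1.3 holds with $\lambda_0$ and $C$ depending only on $\Delta,J,\eta$.*

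### 1.2 Result for General Families of Projections

Our local-to-global step uses only Hilbert space geometry. Let $(R_u)_{u\in V}$ be orthogonal projections on a finite-dimensional Hilbert space. Let $P_T$ be the orthogonal projection onto $\bigcap_{u\notin T}\ker R_u$, so that $P_V=I$. Let $\mathcal W_k$ be the span of the ranges of the $P_T$ with $|T|\le k$.

**Definition 1.8.** The family is:

- *$\eta$-spectrally independent* if $\|\sum_{u\notin T}d_u\|^2\le\eta\sum_{u\notin T}\|d_u\|^2$ for all $T$ and all $d_u\in\operatorname{ran}(P_{T+u}-P_T)$;
- *$K$-gapped*, where $K\ge1$, if $\|x-P_{V\setminus S}x\|^2\le K\sum_{u\in S}\|R_ux\|^2$ for all $S$ and $x$;
- *$M$-quasi-local* if pairs at distance greater than $2$ satisfy $R_uR_v+R_vR_u\succeq-c_{uv}(R_u+R_v)$, where $c_{uv}=c_{vu}\ge0$ and $\sum_{v:\operatorname{dist}(u,v)>r}c_{uv}\le M2^{-r}$ for all $u$ and all $r\ge2$.

**Theorem 1.9.** *For every $K$-gapped, $M$-quasi-local family there is $c=c(\Delta,K,M)\in(0,1)$ with the following property. If $k\ge1$ is an integer and $\sum_u\|R_ux\|^2\le ck\|x\|^2$, then the projection of $x$ onto $\mathcal W_{k-1}$ has norm at least $c^k\|x\|$.*

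The proof is a differential form of the local-to-global method of [KO18, AL20]. The closest earlier result is the classical low-degree approximation theorem of Miao and Yin [MY26]. They also pass from low degree to entropy, using a sup-norm estimate that costs a factor $\log n$. We take that route for Theorem 1.7. For commuting Hamiltonians, Lemma 5.1 removes the loss.

## 2 Proof Outline

The argument of [CLV21] decomposes entropy over pinnings. This is unavailable here, since the orthogonal projection onto $\mathcal A_T$ need not be a positive map. We therefore work with quadratic quantities until the last step.

Let $I-Q_u$ be the orthogonal projection of $\mathcal A$ onto $\mathcal A_{V-u}$, and put
$$\mathcal E(x)=\sum_u\|Q_ux\|^2,\qquad \mathcal V_k=\operatorname{span}\{\mathcal A_T:|T|\le k\}.$$
Elements of $\mathcal V_k$ have *degree* at most $k$. Definition 1.4 says exactly that the family $(Q_u)$ is spectrally independent.

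### 2.1 Approximate Tensorization and the Nash Inequality

**Lemma 2.1.** *Let $\sigma$ be a full-rank state and $A,K\ge1$. Suppose that every nonzero $x\in\mathcal A$ satisfies*
$$\|x-\operatorname{tr}(\sigma x)\|^2\le K\mathcal E(x),\tag{P}$$
$$\|x\|^2\log\frac{\|x\|}{\|x\sigma\|_1}\le A\big(\mathcal E(x)+\|x\|^2\big).\tag{N}$$
*Then (1.1) holds with constant $C_0AK$, where $C_0$ is absolute. If $\sigma$ comes from a commuting Hamiltonian of strength at most $J$, then (1.2) holds with constant $C(q,\Delta,J)AK$.*

To obtain mixing from (1.1), note that $\Phi_u$ fixes $\sigma$ and factors through the partial trace over $u$. Convexity and data processing then give
$$D(\Phi(\rho)\|\sigma)\le\Big(1-\frac1{Cn}\Big)D(\rho\|\sigma).$$
Since $D(\rho\|\sigma)\le n(\log q+2J)$ for Hamiltonians of strength $J$, Pinsker's inequality bounds the mixing time.

### 2.2 Low-Degree Overlap

**Lemma 2.2.** *Let $H$ be commuting, of strength at most $J$. Suppose that for some $c\in(0,1)$, all integers $k\ge1$ and all $x$,*
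$$\mathcal E(x)\le ck\|x\|^2\ \Longrightarrow\ |\langle W,x\rangle|\ge c^k\|x\|\ \text{ for some unit vector }W\in\mathcal V_{k-1}.\tag{O}$$
*Then (P) and (N) hold with constants depending only on $q,\Delta,J,c$.*

### 2.3 Wrapping up

**Proposition 2.3.** *Let $H$ be commuting, of strength at most $J$. Let $u^+$ denote the closed neighborhood of $u$. Suppose $(R_u)$ is a $K$-gapped family on $\mathcal A$ whose members commute at distance greater than $2$ and satisfy*
$$\mathcal A_{V\setminus u^+}\subseteq\ker R_u\subseteq\mathcal A_{V-u}.$$
*Then $H$ thermalizes optimally with a constant $C(q,\Delta,J,K)$.*

*Proof.* Commuting projections have a positive product, so the family is $0$-quasi-local. The first inclusion and Lemma 3.1(a) below give
$$\|R_ux\|^2\le e^{2J(\Delta+1)}\sum_{v\in u^+}\|Q_vx\|^2.$$
The second inclusion gives $\mathcal W_k\subseteq\mathcal V_k$. Hence Theorem 1.9 implies (O). Apply Lemmas 2.2 and 2.1. ∎

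### 2.4 Outline of Paper

Section 3 contains local estimates. Sections 4, 5 and 6 prove Theorem 1.9, Lemma 2.2 and Lemma 2.1, respectively. Section 7 treats the commuting examples, and Section 8 proves Theorem 1.7. Section 9 assembles the remaining theorems, and Section 10 lists open problems.

## 3 Preliminaries

Constants $C$ may change from line to line and never depend on $n$. Write $S^+=\bigcup_{u\in S}u^+$ and $H_S=\sum_{e\cap S\ne\emptyset}h_e$, and put $\alpha_t(x)=\sigma^tx\sigma^{-t}$.

Every operator has a unique expansion $x=\sum_a a\,x_{u,a}$, where $a$ runs over the $q^2$ Weyl operators at $u$ and $x_{u,a}\in\mathcal A_{V-u}$. The normalized partial trace is $E_ux=x_{u,1}=q^{-2}\sum_aa^*xa$. Left multiplication by a unitary preserves $\|\cdot\|$.

**Lemma 3.1.** *Let $H$ be commuting, of strength at most $J$. Let $x\in\mathcal A$ and $X\in\mathcal V_k$.*

*(a) $\operatorname{dist}(x,\mathcal A_{V\setminus S})^2\le e^{2J|S|}\sum_{u\in S}\|Q_ux\|^2$.*

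*(b) $\|E_ux\|\le e^J\|x\|$, and $\|x_{u,a}\|\le e^J\|Q_ux\|$ for $a\ne1$.*

*(c) $Q_u$ and $Q_v$ commute if $\operatorname{dist}(u,v)>2$.*

*(d) $\mathcal E(X)\le(\Delta^2+1)k\|X\|^2$.*

*(e) For real $t$, $\alpha_t(X)\in\mathcal V_{(\Delta+1)k}$ and $\|\alpha_t(X)\|\le e^{2Jk|t|}\|X\|$. Also $\|X^*\|\le e^{Jk}\|X\|$.*

*Proof.* The operator $\sigma'=e^{H_S}\sigma$ lies in $\mathcal A_{V\setminus S}$, and $e^{-J|S|}\sigma'\preceq\sigma\preceq e^{J|S|}\sigma'$. In the inner product defined by $\sigma'$, the $E_u$ with $u\in S$ are commuting orthogonal projections. So (a) holds there with constant $1$. Taking $S=\{u\}$, the terms $a\,x_{u,a}$ are orthogonal in that inner product. Comparing the two norms gives (a) and (b).

For (c), one checks that
$$(I-Q_u)x=E_u(x\sigma)(E_u\sigma)^{-1}=E_u(xe^{-H_u})\big(E_ue^{-H_u}\big)^{-1}.$$
This map acts only on the tensor factor $\mathcal A_{u^+}$.

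For (d), partition $V$ into $\Delta^2+1$ classes, each with pairwise distances greater than $2$. Within a class the $Q_u$ commute, and a product of any $k+1$ distinct ones annihilates $\mathcal V_k$. Diagonalizing them jointly shows that the class contributes at most $k\|X\|^2$.

For (e), let $y\in\mathcal A_T$. Then $\alpha_t(y)=e^{-tH_T}ye^{tH_T}\in\mathcal A_{T^+}$. Inserting the spectral projections of $H_T$ on both sides writes $y$ as a sum of eigenvectors of $[H,\cdot\,]$, with eigenvalues of modulus at most $2J|T|$. The map $[H,\cdot\,]$ is self-adjoint on $\mathcal A$, which gives the norm bound. Finally, $\|X^*\|=\|\alpha_{1/2}(X)\|$. ∎

**The Davies generator.** For a Weyl operator $a$ at $u$, write $e^{itH}ae^{-itH}=\sum_\omega e^{-it\omega}a(\omega)$. For commuting $H$ there are at most $q^{2(\Delta+1)}$ frequencies. Each $a(\omega)$ lies in $\mathcal A_{u^+}$ and has operator norm at most $1$. Given rates $w(\omega)\in[1/g,g]$ with $w(-\omega)=e^{-\omega}w(\omega)$, set
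$$\mathcal L_ux=\sum_{a,\omega}w(\omega)\Big(a(\omega)^*x\,a(\omega)-\tfrac12\{a(\omega)^*a(\omega),x\}\Big).$$
We write $\mathcal L_*$ for the trace dual of $\mathcal L$.

It is standard that $\mathcal L_u$ is self-adjoint on $\mathcal A$ and that $\operatorname{tr}(\sigma\mathcal L_ux)=0$ [KB16]. Its norm equals its spectral radius, and so is at most $C$. Expanding the definition gives
$$\mathcal L_u(x^*x)-\mathcal L_u(x)^*x-x^*\mathcal L_u(x)=\sum_{a,\omega}w(\omega)[a(\omega),x]^*[a(\omega),x].\tag{3.1}$$
Take expectations in $\sigma$. Since $a=\sum_\omega a(\omega)$ and $x-E_ux=q^{-2}\sum_aa^*[a,x]$, we obtain
$$-2\langle x,\mathcal L_ux\rangle=\sum_{a,\omega}w(\omega)\|[a(\omega),x]\|^2\ge C^{-1}\|Q_ux\|^2.\tag{3.2}$$

**Classical distributions.** For a positive distribution $\mu$ on a finite product space, let $\mathsf E_u$ be conditional expectation given all coordinates except $u$. We call $\mu$ *$K$-gapped* if the family $(I-\mathsf E_u)$ is. Equivalently, every pinning of $\mu$ has Poincaré constant at most $K$. The norm comparison used for (a) also gives the following familiar fact. If the density of a measure with respect to a product measure varies by a factor at most $L$, then its Poincaré constant is at most $L$.

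## 4 Low-Degree Overlap via Spectral Independence

Throughout this section $(R_u)$ is a general family of projections. The first lemma is the observation of [AJKPV23] in this setting.

**Lemma 4.1.** *A $K$-gapped family is $K$-spectrally independent.*

*Proof.* Let $\ell=\sum_{u\notin T}d_u$. Then $P_T\ell=0$, and $R_u\ell=R_ud_u$ for $u\notin T$. Hence $\|\ell\|^2\le K\sum_{u\notin T}\|d_u\|^2$. ∎

### 4.1 A Monotonicity Formula

Fix $x\ne0$. Write $x_T=P_Tx$, and $d_u(T)=x_{T+u}-x_T$ for $u\notin T$. Let $T$ contain each vertex independently with probability $s$, and define
$$F(s)=\mathbb E\|x_T\|^2,\qquad N(s)=\frac{sF'(s)}{F(s)}.$$
The polynomial $F$ is positive and nondecreasing on $(0,1]$. The two endpoints of $N$ record energy and degree:
$$N(1)=\frac{\sum_u\|R_ux\|^2}{\|x\|^2},\qquad N(0+)\ge k\ \text{ if }x\perp\mathcal W_{k-1}.\tag{4.1}$$
The second statement holds because $F$ then vanishes to order at least $k$ at $0$.

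**Lemma 4.2.** *Suppose that for a continuous function $\kappa\ge0$ and all $s\in(0,1)$,*
$$\mathbb E\sum_{u\ne v\notin T}\langle d_u(T),d_v(T)\rangle\le\kappa(1-s)\,\mathbb E\sum_{u\notin T}\|d_u(T)\|^2.\tag{4.2}$$
*Then for $0<s\le s'<1$,*
$$N(s)\le N(s')\exp\int_{1-s'}^{1-s}\kappa(\theta)\frac{d\theta}\theta.$$

*Proof.* Either $F'$ vanishes identically, and there is nothing to prove, or $F'>0$ on $(0,1)$. Put $f(T)=\|x_T\|^2$ and $z_T=\sum_{u\in T}(x_T-x_{T-u})$. Differentiating the product measure gives
$$\mathbb E\langle x_T,z_T\rangle=\mathbb E\sum_{u\in T}\|x_T-x_{T-u}\|^2=sF',\qquad \mathbb E\sum_{u\notin T}\|d_u(T)\|^2=(1-s)F'.$$
For distinct $u,v\in T$ and $U=T-u-v$,
$$\langle x_T-x_{T-v},\,x_T-x_{T-u}\rangle=\big[f(T)-f(U+u)-f(U+v)+f(U)\big]+\langle d_u(U),d_v(U)\rangle.$$
Sum over ordered pairs and take expectations. The bracket contributes $s^2F''$. The last term contributes $s^2/(1-s)^2$ times the left side of (4.2). By Cauchy–Schwarz,
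$$(sF')^2\le F\cdot\mathbb E\|z_T\|^2\le F\Big(sF'+s^2F''+\frac{s^2\kappa(1-s)}{1-s}F'\Big).$$
Dividing by $s^2FF'$ gives $(\log N)'\ge-\kappa(1-s)/(1-s)$. Integrate. ∎

### 4.2 From Spectral Independence to a Gap

The next proof uses the shattering argument of [CLV21].

**Lemma 4.3.** *Suppose the family is $\eta$-spectrally independent and its members commute at distance greater than $2$. Suppose also that, for some $L\ge1$ and all $S$ and $x$,*
$$\|x-P_{V\setminus S}x\|^2\le L^{|S|}\sum_{u\in S}\|R_ux\|^2.$$
*Then the family is $K$-gapped for some $K=K(\Delta,\eta,L)$.*

*Proof.* The hypotheses pass to subfamilies, so it suffices to bound $\|x\|^2$ when $P_\emptyset x=0$. Lemma 4.2 with $\kappa=\eta-1$, together with (4.1), gives $N(s)\ge(1-s)^{\eta-1}$. Let $S$ contain each vertex independently with probability $\theta=(2e\Delta^2L)^{-1}$. Integrating the bound on $N$ over $[1-\theta,1]$ gives
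$$(1-e^{-\theta^\eta/\eta})\|x\|^2\le\mathbb E\|x-P_{V\setminus S}x\|^2.$$
Join vertices of $S$ that are at distance at most $2$, and let $S_u$ be the component of $u$. The projection $P_{V\setminus S}$ is the product of the commuting projections associated with the components. Therefore
$$\|x-P_{V\setminus S}x\|^2\le\sum_{u\in S}L^{|S_u|}\|R_ux\|^2.$$
At most $(e\Delta^2)^{j-1}$ connected sets of size $j$ contain $u$ [BCKL13]. So the expected coefficient of $\|R_ux\|^2$ is at most $\sum_{j\ge1}2^{-j}=1$. ∎

The comparison at the end of Section 3 supplies the last hypothesis for classical systems. We recover the following result of [CLV21].

**Corollary 4.4.** *A positive, $\eta$-spectrally independent classical Gibbs distribution on $G$, with arbitrary fields and interactions of strength at most $J$, is $K(\Delta,J,\eta)$-gapped.*

### 4.3 Proof of Theorem 1.9

We show that $\kappa$ can be taken small when few vertices are free.

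**Lemma 4.5.** *For a $K$-gapped, $M$-quasi-local family, (4.2) holds with $\kappa(\theta)=C\theta^b$, where $b=\log2/\log(2\Delta)$ and $C=C(\Delta,K,M)$.*

*Proof.* By Lemma 4.1 we can always use $K-1$, so assume that $\theta=1-s$ is small. Let $r=\lfloor\log(1/\theta)/\log(2\Delta)\rfloor$ and $\xi=M2^{-r}$. We may assume $r\ge2$, $s\ge1/2$ and $3K\xi\le1/2$.

Fix $T$. Call $u\notin T$ *crowded* if another vertex outside $T$ lies within distance $r$, and *isolated* otherwise. We square a weighted sum of projections, as in [Kna88]. Put
$$A=\sum_{u\text{ isolated}}R_u,\qquad B=2K\sum_{u\text{ crowded}}R_u.$$
The gap gives $B^2\succeq2B$. Quasi-locality gives $A^2\succeq(1-\xi)A$ and $AB+BA\succeq-2K\xi A-\xi B$. Hence $(A+B)^2\succeq(1-3K\xi)(A+B)$, and so $A+B\succeq(1-3K\xi)(I-P_T)$. Apply this to $\ell=\sum_{u\notin T}d_u(T)$, using $R_u\ell=R_ud_u(T)$:
$$\|\ell\|^2\le(1+6K\xi)\sum_{u\notin T}\|d_u(T)\|^2+4K\sum_{u\text{ crowded}}\|d_u(T)\|^2.\tag{4.3}$$

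For distinct $u,v\notin T$, the gap applied to $x_{T+u+v}$ gives
$$\|d_u(T)\|^2\le\|x_{T+u+v}-x_T\|^2\le K\big(\|d_u(T+v)\|^2+\|d_v(T+u)\|^2\big).$$
The probability of $T$ is $\theta/s$ times that of $T+v$. Thus
$$\mathbb E\big[\mathbf 1_{u,v\notin T}\|d_u(T+v)\|^2\big]\le2\theta\,\mathbb E\big[\mathbf 1_{u\notin T}\|d_u(T)\|^2\big].$$
Each vertex has at most $\Delta^{r+1}$ others within distance $r$. Summing over these pairs and using (4.3), we may take $\kappa=6K\xi+16K^2\Delta^{r+1}\theta$. Finally, $\Delta^r\theta\le2^{-r}\le2\theta^b$. ∎

*Proof of Theorem 1.9.* Lemmas 4.2 and 4.5 give a constant $\Lambda\ge1$ such that $N(s)\le\Lambda N(s')$ for every nonzero vector and all $0<s\le s'\le1$.

Let $\|x\|=1$ and $\sum_u\|R_ux\|^2\le k/(2\Lambda^2)$. Write $x=x'+y$ with $x'\in\mathcal W_{k-1}$ and $y\perp\mathcal W_{k-1}$. Integrating $N(s)/s$ over $[1/2,1]$ and using (4.1),
$$F_x(1/2)\ge2^{-k/(2\Lambda)},\qquad F_y(1/2)\le2^{-k/\Lambda}.$$
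The map $x\mapsto F_x(1/2)^{1/2}$ is a seminorm bounded by $\|x\|$. With $\delta=2^{-1/(4\Lambda)}$, it follows that
$$\|x'\|\ge\delta^k-\delta^{2k}\ge(\delta(1-\delta))^k.\qquad∎$$

## 5 The Nash Inequality via Low-Degree Overlap

Assume the hypotheses of Lemma 2.2. The main step is an analogue of Bonami's inequality. If a product of low-degree operators has large energy, the product rule lowers the total degree by one. If it has small energy, (O) lowers the degree by a constant fraction.

**Lemma 5.1.** *There is $\Lambda=\Lambda(q,\Delta,J,c)$ such that $\|XZ\|\le\Lambda^{k+l}\|X\|\|Z\|$ for all $X\in\mathcal V_k$ and $Z\in\mathcal V_l$.*

*Proof.* Let $b_m$ be the best constant over $k+l\le m$, so $b_0=1$. Let $k+l=m\ge1$, $\|X\|=\|Z\|=1$ and $Y=XZ$. Put $r=\lceil m/(4(\Delta+1))\rceil$.

*Case 1: $\mathcal E(Y)>cr\|Y\|^2$.* At each vertex $u$,
$$Y-(E_uX)(E_uZ)=\sum_{a\ne1}a\big(X_{u,a}Z+(E_uX)Z_{u,a}\big).$$
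The subtracted term lies in $\mathcal A_{V-u}$. In each product inside the parentheses, the degrees of the two factors sum to at most $m-1$. Lemma 3.1(b) gives
$$\|Q_uY\|\le Cb_{m-1}\big(\|Q_uX\|+\|Q_uZ\|\big).$$
By Lemma 3.1(d), $\mathcal E(Y)\le Cmb_{m-1}^2$. Since $m/r\le4(\Delta+1)$, we get $\|Y\|\le C_1b_{m-1}$.

*Case 2: $\mathcal E(Y)\le cr\|Y\|^2$.* By (O), $\|Y\|\le c^{-m}|\langle W,XZ\rangle|$ for a unit vector $W\in\mathcal V_j$, where $j=r-1<m/(4(\Delta+1))$. We use Lemma 3.1(e). If $k\le l$, then
$$|\langle W,XZ\rangle|=|\langle X^*W,Z\rangle|\le e^{Jk}b_{k+j}.$$
If $k>l$, put $W'=\alpha_1(W^*)$. It has degree at most $(\Delta+1)j$ and norm at most $e^{3Jj}$. Cyclicity of the trace gives
$$|\langle W,XZ\rangle|=|\langle X^*,ZW'\rangle|\le e^{Jk+3Jj}\,b_{l+(\Delta+1)j}.$$
Both subscripts are less than $3m/4$. Hence $\|Y\|\le C_2^mb_{\lfloor3m/4\rfloor}$.

Induction now gives $b_m\le\Lambda^m$ with $\Lambda=\max(1,C_1,C_2^4)$. ∎

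*Proof of Lemma 2.2.* Applying (O) with $k=1$ to a centered operator gives (P) with $K=1/c$.

For a unit vector $W\in\mathcal V_{k-1}$, Lemmas 3.1(e) and 5.1 give
$$\|W\sigma^{1/4}\|_4^2=\|\sigma^{1/4}W^*W\sigma^{1/4}\|_2=\|\alpha_{1/4}(W^*W)\|\le C^k.$$
Use Hölder's inequality, and then complex interpolation of Schatten norms for the family $z\mapsto x\sigma^{(1+z)/2}$:
$$|\langle W,x\rangle|\le\|W\sigma^{1/4}\|_4\|x\sigma^{3/4}\|_{4/3}\le C^k\|x\sigma\|_1^{1/2}\|x\|^{1/2}.$$
Choose $k=1+\lfloor\mathcal E(x)/(c\|x\|^2)\rfloor$, and take $W$ from (O). Then $\|x\|\le(C/c)^{2k}\|x\sigma\|_1$. Taking logarithms gives (N). ∎

## 6 Approximate Tensorization via the Nash Inequality

This section proves Lemma 2.1.

### 6.1 Relative Entropy as a Quadratic Minimum

Fix a state $\rho$. For $t>0$, consider the strictly convex function
$$\Psi_t(x)=\operatorname{tr}\big(\rho(1-x)(1-x)^*\big)+t^{-1}\|x\|^2.$$
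Its minimizer $x_t$ satisfies
$$x_t\sigma=t\rho(1-x_t).\tag{6.1}$$
Let $(e_i)$ and $(f_j)$ be orthonormal eigenbases of $\rho$ and $\sigma$, with eigenvalues $\rho_i$ and $\sigma_j$. As in [NS09], let $r$ be the random variable that equals $\rho_i/\sigma_j$ with probability $\sigma_j|\langle e_i|f_j\rangle|^2$. Then $\mathbb Er=1$ and $D(\rho\|\sigma)=\mathbb E[r\log r]$. Solving (6.1) gives
$$\langle e_i|x_t|f_j\rangle=\frac{t\rho_i}{\sigma_j+t\rho_i}\langle e_i|f_j\rangle,\qquad\min\Psi_t=\mathbb E\frac r{1+tr}.\tag{6.2}$$
Integration yields Kosaki's formula [Kos86]:
$$D(\rho\|\sigma)=\int_0^\infty\Big(\frac1{1+t}-\min\Psi_t\Big)\frac{dt}t.\tag{6.3}$$
Minimizing over $\mathcal A_T$ instead gives $D(\rho_T\|\sigma_T)$.

Define $\mathcal I(\rho)=\int_0^\infty\mathcal E(x_t)\,t^{-2}dt$. Since $\Psi_t(y)-\Psi_t(x_t)\ge t^{-1}\|y-x_t\|^2$, formula (6.3) implies
$$\sum_u\big[D(\rho\|\sigma)-D(\rho_{V-u}\|\sigma_{V-u})\big]\ge\mathcal I(\rho).\tag{6.4}$$

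The same quantity bounds the entropy lost by the Davies dynamics. Let $\rho(s)=e^{s\mathcal L_*}\rho$, and let $x$ be the minimizer of $\Psi_t$ for $\rho(s)$. Differentiating the minimum and using (3.1), (6.1) and (3.2) in turn,
$$\begin{aligned}\frac d{ds}\min\Psi_t&=\operatorname{tr}\big(\rho(s)\,\mathcal L((1-x)(1-x)^*)\big)\\&\ge-2\operatorname{Re}\operatorname{tr}\big(\rho(s)(1-x)\mathcal L(x)^*\big)=-\frac2t\langle x,\mathcal Lx\rangle\ge\frac{\mathcal E(x)}{Ct}.\end{aligned}$$
By Tonelli's theorem, for $s_0<s_1$,
$$D(\rho(s_0)\|\sigma)-D(\rho(s_1)\|\sigma)\ge C^{-1}\int_{s_0}^{s_1}\mathcal I(\rho(s))\,ds.\tag{6.5}$$
In view of (6.4), (6.5) and Grönwall's inequality, it remains to prove that $D(\rho\|\sigma)\le C_0AK\,\mathcal I(\rho)$.

### 6.2 Bounding the Entropy

Assume $\rho\ne\sigma$, and let $\mathsf h=\mathbb E(\sqrt r-1)^2=\|\sqrt\rho-\sqrt\sigma\|_2^2$.

*Step 1: $\mathsf h\le6K\mathcal I(\rho)$.* By (6.2), $\|x_t-\operatorname{tr}(\sigma x_t)\|^2$ is the variance of $tr/(1+tr)$. Let $r'$ be an independent copy of $r$. Then (P) gives
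$$K\mathcal I(\rho)\ge\frac12\mathbb E\int_0^\infty\frac{(r-r')^2\,dt}{(1+tr)^2(1+tr')^2}\ge\frac16\mathbb E\frac{(r-r')^2}{\max(r,r')}\ge\frac13\operatorname{Var}(\sqrt r)\ge\frac{\mathsf h}6,$$
where $0/0$ is read as $0$.

*Step 2: a trace-norm bound.* Put $y_t=x_t-t/(1+t)$ and $b(t)=\|y_t\|^2$. Then $\mathcal E(y_t)=\mathcal E(x_t)$, and
$$b(t)=\mathbb E\frac{t^2(r-1)^2}{(1+t)^2(1+tr)^2},\qquad\int_0^\infty b(t)\frac{dt}{t^2}\le\mathbb E\frac{(r-1)^2}{\max(1,r)}\le4\mathsf h.$$
Equation (6.1) becomes $y_t\sigma=\frac t{1+t}(\rho-\sigma)-t\rho y_t$. We have $\|\rho-\sigma\|_1\le2\sqrt{\mathsf h}$, and
$$\|\rho y_t\|_1^2\le\|\sqrt\rho\,y_t\|_2^2=\mathbb E\Big[(\sqrt r-1)^2\Big(\frac{t(r+\sqrt r)}{(1+t)(1+tr)}\Big)^2\Big]\le4\mathsf h.$$
Therefore $\|y_t\sigma\|_1\le4t\sqrt{\mathsf h}$.

*Step 3: applying (N).* Let $t<1$. If $b(t)\ge16\mathsf ht^{3/2}$, then $\|y_t\|/\|y_t\sigma\|_1\ge t^{-1/4}$. So in all cases
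$$b(t)\log\frac1t\le4A\big(\mathcal E(x_t)+b(t)\big)+16\mathsf h\,t^{3/2}\log\frac1t.$$
Integrating,
$$\int_0^1b(t)\log\frac1t\,\frac{dt}{t^2}\le4A\big(\mathcal I(\rho)+4\mathsf h\big)+64\mathsf h.\tag{6.6}$$

*Step 4: recovering the entropy.* For $r\ge4$,
$$\int_0^{1/r}\frac{(r-1)^2\log(1/t)}{(1+t)^2(1+tr)^2}\,dt\ge\frac{(r-1)^2\log r}{16r}\ge\frac{r\log r}{32}.$$
For $r\le4$ we have $r\log r-r+1\le(r-1)^2\le9(\sqrt r-1)^2$. Hence $D(\rho\|\sigma)=\mathbb E[r\log r-r+1]$ is at most $9\mathsf h$ plus $32$ times the left side of (6.6). Step 1 finishes the proof of Lemma 2.1. ∎

## 7 Spectral Bounds for Two-Local and Stabilizer Hamiltonians

### 7.1 Two-Local Hamiltonians

We begin with a classical estimate, proved by a recursion in the style of [Wei06].

**Lemma 7.1.** *Let $\mu(\xi)\propto\prod_u\lambda_u(\xi_u)\prod_{uv\in E}A_{uv}(\xi_u,\xi_v)$, where each $\xi_u$ ranges over a finite set, $\lambda_u>0$, and $e^{-\beta}\le A_{uv}\le e^\beta$. Put $\tau=\tanh\beta$. If $(\Delta-1)\tau<1$, then $\mu$ is spectrally independent with*
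$$\eta=1+\frac{\Delta\tau}{1-(\Delta-1)\tau}.$$

*Proof.* The class is closed under pinning, so we consider only $\mu$. Let $w_G(v,u)$ be the sum of $\tau^{\text{length}}$ over self-avoiding paths from $v$ to $u$. We claim that
$$\operatorname{osc}\mathbb E[f(\xi_u)\mid\xi_v]\le w_G(v,u)\operatorname{osc}f,$$
where $\operatorname{osc}$ is the maximum minus the minimum. This is clear for $v=u$. Otherwise use induction on the number of vertices.

Changing $\xi_v$ changes the fields at the neighbors of $v$ in $G-v$. Make these changes one at a time. The change at a neighbor $v'$ reweights the law of $\xi_{v'}$ by a function varying by a factor at most $e^{4\beta}$. It therefore moves that law by at most $\tanh\beta$ in total variation. It does not affect conditional laws given $\xi_{v'}$. So the mean of $f$ changes by at most $\tau\,w_{G-v}(v',u)\operatorname{osc}f$. Summing over $v'$ proves the claim.

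The squared maximal correlation of $\xi_u$ and $\xi_v$ is an eigenvalue of the composition of the two conditional expectations, with a nonconstant eigenfunction. Hence this correlation is at most $w_G(u,v)$. The row sums of $w_G$ are at most the stated $\eta$. ∎

**Lemma 7.2.** *Under the hypotheses of Theorem 1.1, there is a family as in Proposition 2.3 with $K=K(\Delta,\beta)$.*

*Proof.* We use the Schmidt conditional expectations; see [KACR25]. By the structure lemma of Bravyi and Vyalyi [BV05], each qudit decomposes as
$$\mathbb C^q=\bigoplus_{\xi_u}\mathcal H_u^{\xi_u}\otimes\bigotimes_{e\ni u}\mathcal H_{u,e}^{\xi_u}.$$
All terms preserve the labels $\xi$. Given the labels, $h_u$ acts only on $\mathcal H_u^{\xi_u}$, and $h_e$ acts only on the two factors indexed by $e$. Thus
$$\sigma=\bigoplus_\xi\mu(\xi)\bigotimes_{i\in V\cup E}\sigma_i^\xi,$$
where $\sigma_i^\xi$ depends only on the labels of the vertices in $i$. The distribution $\mu$ has the form in Lemma 7.1, with $A_e$ the normalized trace of $e^{-h_e}$ on its factors. By Corollary 4.4, $\mu$ is $K'$-gapped for some $K'(\Delta,\beta)$.

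For $i\in V\cup E$, let $\mathsf P_i$ first remove all blocks that are off-diagonal in the labels of $i$, and then take the partial expectation in $\sigma_i^\xi$. These maps are commuting, $\sigma$-preserving conditional expectations, so they are orthogonal projections on $\mathcal A$. For $S\subseteq V$, let $\mathsf P^S$ be the product of the $\mathsf P_i$ over all vertices and edges meeting $S$.

Fix the labels on $S^+\setminus S$. An element of $\operatorname{ran}\mathsf P^S$ is then a function of $\xi_S$, whose values are operators on the remaining factors. By the Markov property of $\mu$, the Hilbert norm on these values does not depend on $\xi_S$.

Let $I-R_u$ be $\mathsf P^{\{u\}}$ followed by averaging $\xi_u$ under its conditional law. This is an orthogonal projection acting only on $\mathcal A_{u^+}$. Its range lies between $\mathcal A_{V\setminus u^+}$ and $\mathcal A_{V-u}$. For $u\in S$ it preserves $\operatorname{ran}\mathsf P^S$, where it acts as the classical map $\mathsf E_u$. Being self-adjoint, it commutes with $\mathsf P^S$.

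Let $y=\mathsf P^Sx$. Commutativity of the $\mathsf P_i$ gives
$$\|x-y\|^2\le\sum_{u\in S}\|x-\mathsf P^{\{u\}}x\|^2\le\sum_{u\in S}\|R_ux\|^2.$$
The classical gap, applied coordinatewise, gives
$$\|y-P_{V\setminus S}x\|^2\le K'\sum_{u\in S}\|R_uy\|^2\le K'\sum_{u\in S}\|R_ux\|^2.$$
The two differences are orthogonal, so $K=1+K'$ works. ∎

### 7.2 Stabilizer Hamiltonians

*Proof of Theorem 1.6.* Let $\mathcal N$ be the set of $p$ for which $W(p)$ commutes with the given group. The projections $W(p)\Pi W(p)^*$ are equal within a coset of $\mathcal N$ and orthogonal for different cosets. Their sum is a multiple of the identity. Hence $\nu$ is invariant under translation by $\mathcal N$, and $\sigma=\mathbb E_\nu[W(p)\Pi W(p)^*]/\operatorname{tr}\Pi$. It follows that
$$x\mapsto F_x,\qquad F_x(p)=W(p)^*xW(p)\Pi,$$
is an isometry into matrix-valued functions with squared norm $\mathbb E_\nu\|F\|_2^2/\operatorname{tr}\Pi$.

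Its image consists of the functions satisfying $F=F\Pi$ and
$$F(p+p')=W(p')^*F(p)W(p')\qquad(p'\in\mathcal N).$$
Indeed, every $F_x$ has these properties. Conversely, such an $F$ equals $F_x$ for $x=\sum_pW(p)F(p)W(p)^*$, summed over coset representatives.

By translation invariance of $\nu$, conditional expectation given $p_T$ preserves this image. Moreover, $F_x$ depends only on $p_T$ exactly when $x$ commutes with all Weyl operators supported outside $T$, that is, when $x\in\mathcal A_T$. So the isometry carries the projection onto $\mathcal A_T$ to conditional expectation given $p_T$.

The operators $d_u$ of Definition 1.4 thus become functions of $p_{T+u}$ with mean zero given $p_T$. Apply classical spectral independence to each real coordinate under each pinning, and sum. ∎

**Lemma 7.3.** *The error model of a surface code is $\eta(\beta)$-spectrally independent.*

*Proof.* Take $\Pi$ to be the projection onto the code space. The two kinds of errors are then independent. Under any pinning, each kind has a law on signs $(x_e)$ of the form
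$$\mu(x)\propto\prod_v\Big(1+\tau_v\prod_{e\ni v}x_e\Big),\qquad|\tau_v|=\tau=\tanh\beta,$$
on the graph of free edges in the cellulation or its dual. Components are independent, so assume this graph is connected, with vertex set $\Omega$. Write $\tau_U=\prod_{v\in U}\tau_v$. Expanding the product shows that $\prod_{e\in A}x_e$ has mean $(\tau_U+\tau_{\Omega\setminus U})/(1+\tau_\Omega)$ if $A$ is the edge boundary $\partial U$, and mean zero if $A$ is not a cut.

Hence $\operatorname{Cov}(x_e,x_f)=0$ for $e\ne f$ unless $\{e,f\}$ is a cut. There are two cases.

- If neither edge is a bridge, both means vanish and both sides of the cut are connected. Let $U$ be the smaller side.
- If both are bridges, deleting them leaves a middle component $U$ and outer components $U_1,U_2$. The covariance is $\tau_U(1-\tau_{U_1}^2)(1-\tau_{U_2}^2)/(1+\tau_\Omega)^2$.

In both cases $U$ is connected, $\partial U=\{e,f\}$, and the covariance has modulus at most $2\tau^{|U|}/(1-\tau)^2$.

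Fix $e$, the endpoint of $e$ lying in $U$, and $j=|U|$. After $e$ is deleted, each possible $f$ is a bridge. The far sides of these bridges have equal size and are therefore disjoint. Each lies in the near side $U$ of every other such bridge, so there are at most $j$ choices of $f$. Summing over both endpoints and over $j$,
$$\sum_{f\ne e}|\operatorname{Cov}(x_e,x_f)|\le\frac{4\tau}{(1-\tau)^4}.$$
Conditioning on all other edges shows that $\operatorname{Var}(x_e)\ge\cosh^{-2}(2\beta)$. The correlation matrix therefore has absolute row sums at most
$$\eta=1+\frac{4\tau\cosh^2(2\beta)}{(1-\tau)^4}.$$

Finally, a centered function of the two errors at a site is a linear combination of the two standardized signs and their product. These three types are mutually uncorrelated, also across sites. The correlation matrix of the products is the entrywise product of the other two, so it obeys the same row-sum bound. ∎

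## 8 Noncommuting Perturbations via Product States

We now prove Theorem 1.7. Write $H_1=\sum_ev_e$, and let $\lambda$ be its strength. We express $\sigma$ as a mixture of product states and apply Theorem 1.9 on the space of the mixture. Separability of Gibbs states at high temperature was discovered in [BLMT24]; here only the perturbation is small.

### 8.1 A Mixture of Product States

Fix $0<\zeta\le1/2$. Let $\phi\in\mathbb C^2$ be a unit vector with Bloch vector $(\zeta,\zeta,\zeta')$, where $\zeta'=\sqrt{1-2\zeta^2}$. Its four Pauli conjugates, indexed by $p\in\mathbb Z_2^2$, and their dual basis under the trace are
$$\tau_p=\tfrac12(1\pm\zeta X\pm\zeta Y\pm\zeta'Z),\qquad D_p=\tfrac14(1\pm X/\zeta\pm Y/\zeta\pm Z/\zeta').$$
The signs agree in the two formulas and have product $+1$. Extend both to $p\in(\mathbb Z_2^2)^V$ by tensor products. Then
$$\sigma=\sum_p\nu(p)\tau_p,\qquad\nu(p)=\operatorname{tr}(\sigma D_p).$$
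Let $s=s(p)$ be the configuration formed by the signs of $Z$.

**Lemma 8.1.** *For every $\vartheta>0$ there are $\zeta,\lambda_0>0$, depending only on $\vartheta,\Delta,J$, such that for $\lambda\le\lambda_0$,*
$$\nu(p)\propto\exp\Big(-H_0(s)+\sum_Y\psi_Y(p_Y)\Big).$$
*Here $Y$ ranges over connected sets, $\psi_Y\ge0$, and $\sum_{Y\ni u}4^{|Y|}\|\psi_Y\|_\infty\le\vartheta$ for every $u$.*

*Proof.* Write $2D_{p_u}=|s_u\rangle\langle s_u|+d_u+o_u$. Here $d_u$ is diagonal with operator norm at most $\zeta^2$, and $o_u$ is off-diagonal with operator norm at most $1/\zeta$. For $z\in\mathbb C^V$, let $z^e=\prod_{u\in e}z_u$ and
$$\Xi(z)=e^{H_0(s)}\operatorname{tr}\Big[e^{-H_0-\sum_ez^ev_e}\bigotimes_u\big(|s_u\rangle\langle s_u|+z_ud_u+o_u\big)\Big].$$
Then $\nu(p)\propto e^{-H_0(s)}\,\Xi(\mathbf 1_V)$.

If $z_u=0$, the exponent commutes with $Z_u$. Then $o_u$ contributes nothing, and the qubit is frozen at $s_u$. So if $z$ is supported in $U$, then $\Xi(z)$ depends only on $p_{U^+}$ and factors over the components of $U$. If in addition $|z_u|\le\zeta^{-2}$ and $\lambda\le\zeta^{2(\Delta+1)}$, then $|\Xi(z)|\le(4e^{2J+1}/\zeta)^{|U|}$. Indeed, after subtracting $H_0(s)$ the exponent on $U$ has norm at most $(2J+1)|U|$, and each single-site factor has trace norm at most $4/\zeta$.

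Define $w(U)=\sum_{A\subseteq U}(-1)^{|U\setminus A|}\Xi(\mathbf 1_A)$. These weights are real and multiplicative over components, and $\Xi(\mathbf 1_V)=\sum_Uw(U)$. The Schwarz lemma, applied in each variable, gives $|w(U)|\le(8e^{2J+1}\zeta)^{|U|}$.

For small $\zeta$, the Kotecký–Preiss theorem [KP86] expands $\log\Xi(\mathbf 1_V)$ as an absolutely convergent sum over clusters of connected sets. It also gives the following bound. Fix $L$, and weight each cluster with union $U$ by $L^{|U|}$. The total absolute weight of the clusters covering a given vertex then tends to $0$ with $\zeta$, uniformly in $G$ and in all weights obeying the bound above.

Take $L=4^{\Delta+1}$ and group the clusters according to $Y=U^+$. Subtracting the minimum of each resulting function gives $\psi_Y$. ∎

**Lemma 8.2.** *Let $\nu_0$ be $K$-gapped. Let $\psi_Y\ge0$ depend only on $p_Y$, with $\sum_{Y\ni u}|Y|\|\psi_Y\|_\infty\le1/(4K)$ for all $u$. Then $\nu\propto\nu_0\exp(\sum_Y\psi_Y)$ is $2K$-gapped.*

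*Proof.* We use a localization scheme in the sense of [CE22]. For $t\in[0,1]$, let $K(t)$ be the best gap constant of $\nu_t\propto\nu_0\exp(t\sum_Y\psi_Y)$. It is continuous in $t$.

Consider any pinning of $\nu_t$ and a real function $f$. Put $w_Y=\|\psi_Y\|_\infty$, $f_Y=\mathbb E[f\mid p_Y]-\mathbb Ef$, and $B=\sum_Yw_Y\mathbb Ef_Y^2$. The gap and Cauchy–Schwarz give
$$\operatorname{Var}\Big(\sum_Yw_Yf_Y\Big)\le K(t)\sum_u\Big(\sum_{Y\ni u}w_Y|Y|\Big)\Big(\sum_{Y\ni u}\frac{w_Y}{|Y|}\mathbb Ef_Y^2\Big)\le\frac{K(t)}{4K}B.$$
Since $B=\operatorname{Cov}(f,\sum_Yw_Yf_Y)$, it follows that
$$B\le\frac{K(t)}{4K}\operatorname{Var}f.\tag{8.1}$$

Now draw $p$ from a pinning of $\nu_t$. Give each $Y$ a Poisson clock of rate $\psi_Y(p_Y)$, and reveal $p_Y$ when it rings. The posterior at time $t'\le t$ is a pinning of $\nu_{t-t'}$. The posterior mean of $f$ is a martingale. Its quadratic variation grows at rate $\sum_Y\mathbb E[\psi_Yf_Y^2]\le B$, all computed in the posterior.

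By (8.1), the expected posterior variance at time $t$ is at least $\exp(-\frac1{4K}\int_0^tK(t')\,dt')\operatorname{Var}f$. At that time the posterior is a pinning of $\nu_0$. Further conditioning can only reduce the expected single-site conditional variances. Therefore
$$K(t)\le K\exp\Big(\frac1{4K}\int_0^tK(t')\,dt'\Big).$$
Since $e^{1/2}<2$, continuity gives $K(t)\le2K$ on $[0,1]$. ∎

**Lemma 8.3.** *If $\lambda\le\lambda_0(\Delta,J)$, then every Pauli operator $a\in\mathcal A_T$ satisfies $\|\sigma^{-1}a\sigma\|_\infty\le C^{|T|}$.*

*Proof.* Conjugation is multiplicative, so take $|T|=1$. Write $y(t)=e^{tH_0}ye^{-tH_0}$. The Dyson expansion is
$$e^Hae^{-H}=\sum_{m\ge0}\int_{0\le t_m\le\dots\le t_1\le1}[H_1(t_m),\dots,[H_1(t_1),a(1)]\dots]\,dt.$$
Each $v_e(t)$ acts on at most $(\Delta+1)^2$ sites. The terms acting on a given site have total norm at most $C\lambda$. The $j$th commutator can attach to at most $j(\Delta+1)^2$ sites, so the integrand has norm at most $C\,m!\,(C\lambda)^m$. The simplex has volume $1/m!$, and the series is bounded for small $\lambda$. ∎

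### 8.2 Proof of Theorem 1.7

By Corollary 4.4, $\nu_0(p)\propto e^{-H_0(s)}$ is $K$-gapped for some $K(\Delta,J,\eta)$. Apply Lemma 8.1 with $\vartheta=1/(4K)$, and decrease $\lambda_0$ so that Lemma 8.3 applies. By Lemma 8.2, $\nu$ is $2K$-gapped. Changing one coordinate changes $\nu$ by a bounded factor.

*The family of projections.* Work in the space of functions from $(\mathbb Z_2^2)^V$ to $(\mathbb C^2)^{\otimes V}$, with the $L^2(\nu)$ norm. Let $\pi_u$ project qubit $u$ onto $\phi$, and set $R_u=I-\mathsf E_u\otimes\pi_u$.

Decompose the space according to the eigenvalues of the $\pi_u$ with $u\in S$. If one of them vanishes, the corresponding $R_u$ is the identity. If none does, the $R_u$ are the classical projections. So each gap bound for $\nu$ holds for $(R_u)$, and the family is $2K$-gapped.

For nonadjacent $u,v$, put $c_{uv}=\sum_{Y\ni u,v}\|\psi_Y\|_\infty$. Given the other coordinates, the density of $(p_u,p_v)$ with respect to a product measure varies by a factor at most $e^{c_{uv}}$. Hence $(R_u+R_v)^2\succeq e^{-c_{uv}}(R_u+R_v)$. Since each $Y$ is connected, $\sum_{v:\operatorname{dist}(u,v)>r}c_{uv}\le2^{-r}$. The family is therefore $1$-quasi-local.

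The map $x\mapsto F_x$, where $F_x(p)=W(p)^*xW(p)\phi^{\otimes V}$, is an isometry from $\mathcal A$ into this space. It sends $\mathcal A_{V-u}$ into $\ker R_u$, so $\sum_u\|R_uF_x\|^2\le\mathcal E(x)$. By Theorem 1.9, whenever $\mathcal E(x)\le ck\|x\|^2$ there is a unit vector $\Gamma\in\mathcal W_{k-1}$ with
$$|\langle\Gamma,F_x\rangle|\ge c^k\|x\|.\tag{8.2}$$
For $k=1$ the left side equals $|\operatorname{tr}(\sigma x)|$. This proves (P).

*Decomposing $\Gamma$.* Let $\mathcal D_u$ be defined like $R_u$, with the uniform average over $p_u$ in place of $\mathsf E_u$. These maps are commuting idempotents of bounded norm, and $\ker\mathcal D_u=\ker R_u$. Write $\mathcal D_U=\prod_{u\in U}\mathcal D_u$. Then $\mathcal D_U\Gamma=0$ for $|U|\ge k$, and $\Gamma=\sum_{|T|<k}\Gamma_T$, where
$$\Gamma_T=\mathcal D_T\prod_{u\notin T}(I-\mathcal D_u)\Gamma=\sum_{U\supseteq T,\ |U|<k}(-1)^{|U\setminus T|}\mathcal D_U\Gamma.$$
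Thus $\sum_T\|\Gamma_T\|\le(Cn)^k$.

Each $\Gamma_T$ depends only on $p_T$ and has the factor $\phi$ on every qubit outside $T$. Hence $W(p)\Gamma_T(p)=B_{p_T}W(p)\phi^{\otimes V}$ for suitable operators $B_r\in\mathcal A_T$. Since $\nu(p_T=r)\ge C^{-|T|}$, we may take $\|B_r\|_\infty\le C^{|T|}\|\Gamma_T\|$. Then
$$\langle\Gamma_T,F_x\rangle=\sum_r\operatorname{tr}(B_r^*x\sigma_r),\qquad\sigma_r=\sum_{p:\,p_T=r}\nu(p)\tau_p=\tau_r\otimes\operatorname{tr}_T(D_r\sigma).$$

*The Nash inequality.* The map $\sigma\mapsto\sigma_r$ is a tensor product of $|T|$ fixed one-qubit linear maps. So $\sigma_r$ is a linear combination of operators $a\sigma b$, with $a,b$ Pauli operators on $T$, whose coefficients have total modulus at most $C^{|T|}$. By Lemma 8.3,
$$|\operatorname{tr}(B_r^*x\,a\sigma b)|=|\operatorname{tr}(bB_r^*\cdot x\sigma\cdot\sigma^{-1}a\sigma)|\le C^{|T|}\|B_r\|_\infty\|x\sigma\|_1.$$
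Summing gives $|\langle\Gamma,F_x\rangle|\le(Cn)^k\|x\sigma\|_1$. Combine this with (8.2) for $k=1+\lfloor\mathcal E(x)/(c\|x\|^2)\rfloor$. We obtain (N) with $A=C\log n$, and Lemma 2.1 completes the proof. ∎

## 9 Proofs of Main Results

*Proof of Theorem 1.5.* Under (a), Lemma 3.1(a),(c) and Lemma 4.3 show that $(Q_u)$ is gapped. Apply Proposition 2.3.

Under (b), let $R_u$ project onto $(\ker\mathcal L_u)^\perp$. It is a polynomial in $\mathcal L_u$, so it acts only on the factor $\mathcal A_{u^+}$. Its kernel contains $\mathcal A_{V\setminus u^+}$, and by (3.2) is contained in $\mathcal A_{V-u}$. Since $0\preceq-\mathcal L_u\preceq CR_u$, hypothesis (b) makes the family $C\eta$-gapped. Proposition 2.3 applies again. ∎

*Proof of Theorem 1.1.* The strength is at most $\Delta\beta+\beta'$. Combine Lemma 7.2 and Proposition 2.3. ∎

*Proof of Theorem 1.2.* The interaction graph has degree at most $4d$, and the strength is $4\beta$. Combine Lemma 7.3 with Theorems 1.6 and 1.5. ∎

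*Proof of Theorem 1.3.* Lemma 7.1 supplies the hypothesis of Theorem 1.7. ∎

## 10 Open Problems

- Theorem 1.7 loses a factor $\log n$. Can it be removed? Our proof of Lemma 5.1 relies on Lemma 3.1(e), which uses commutativity. Beyond weak perturbations, we do not know whether Definition 1.4 implies rapid mixing for noncommuting Hamiltonians.
- Does spectral independence imply the conditional form of (1.1), with $D(\rho\|\sigma)-D(\rho_T\|\sigma_T)$ on the left and only $u\notin T$ on the right?
- The classical theorem of [CLV21] allows hard constraints, whereas we need $\sigma$ to have full rank. Is there a quantum version for states supported on a locally constrained subspace?
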